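# Superlinear lower bounds for the minimum shift design problem with overnight shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum shift design problem (MSD) over many days, with an arbitrary list of available shifts, some of which run past midnight. A day has $n$ timeslots, and $m\le n^2$ shifts are available. Di Gaspero *et al.* proved a logarithmic lower bound on the approximation ratio. Assuming $NP\not\subseteq DTIME(N^{O(\log N)})$, we show that the number of shifts in a solution of minimum deviation cannot be approximated within $n^{2-\epsilon}$ or $m^{1-\epsilon}$. Both exponents are best possible. We then turn to instances whose requirements can be met exactly. Without overnight shifts they admit a $2n$-approximation. With overnight shifts, the same assumption rules out the ratio $n^{1.01}$, even if some timeslot needs no workers; for that case we give an $O(n^{5/3})$-approximation. Our hard instances have $n^{O(\log n)}$ days, and all their shifts last between 7 and 9 hours.

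## 1 Introduction

In the minimum shift design problem we choose a small set of work shifts, and staff them day by day so as to follow a given demand. We use the model of [Di Gaspero *et al.*]. There is a cycle of $h$ days, each divided into $n$ equal *timeslots*, and slot $i$ of day $j$ requires $b_{i,j}$ workers. A *shift* consists of a starting time of day and a length of at most one day. The input lists $m\le n^2$ available shifts. A worker on an *overnight* shift, one that runs past midnight, also counts towards the first slots of the next day.

A solution assigns a nonnegative integer number of workers to each shift on each day. If $p_{i,j}$ workers are then present in slot $i$ of day $j$, its *deviation* is $\sum_{i,j}|p_{i,j}-b_{i,j}|$. A shift is *used* if it is staffed on at least one day.

Di Gaspero *et al.* showed that it is NP-hard to approximate the number of used shifts within $c\ln n$, for some constant $c>0$, already for one day. We ask how far this bound can be raised once many days and overnight shifts are allowed. Table 1 gives our answers. For their objective, in which deviation takes priority, the bound rises almost to the number of all available shifts.

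| Version | Lower bound | Upper bound |
|---|---|---|
| Minimum deviation first | $n^{2-\epsilon}$ and $m^{1-\epsilon}$ | $m$, for any solution of minimum deviation |
| Zero deviation, some $b_{i,j}=0$ | $n^{257/254-\epsilon}$ | $O(n^{5/3})$ |
| Zero deviation, no overnight shifts | – | $2n$ |

Table 1: Bounds proved here. The lower bounds assume $NP\not\subseteq DTIME(N^{O(\log N)})$.

The assumption is stronger than $P\ne NP$. The lower bounds use $h=n^{O(\log n)}$ days, so they say nothing about a single day or week. As in the logarithmic bound, the list of shifts is arbitrary, that is, every shift may form its own shift type.

### Related work

**Flow-related work:** The translation of interval constraints into flows goes back to [Veinott and Wagner, 1962]. Unless NP has quasi-polynomial algorithms, the ratio $2^{\log^{1-\epsilon}n}$ is impossible for minimum edge-cost flow [Even *et al.*, 2002] and for directed Steiner forest [Dodis and Khanna, 1999]. Unweighted Steiner forest on a DAG is a special case of MSD, with one day per demand pair. Such instances have zero deviation and no overnight shifts, so by Theorem 3.1 they can never give a superlinear bound.

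The network behind our second lower bound combines two known devices. One is the use of convexity to make lattice paths unique [Coppersmith and Elkin, 2006; Abboud and Bodwin, 2018]. The other is the construction of induced matchings from antipodal points on a sphere [Alon *et al.*, 2012], which descends from [Behrend, 1946].

**Work on monotone formulas:** Both reductions start from the problem of satisfying a monotone formula with few true variables [Dinur and Safra, 2004]. We prove the gap we need (Claim 1) from known ingredients. Encoding a witness so that a small set contains few codewords is an idea of [Umans, 1999]. The code and its list-size bound follow [Guruswami and Rudra, 2008; Guruswami *et al.*, 2009]. Taking an AND over hash functions and an OR over hash values is due to [Marx, 2013]; see also [Guruswami *et al.*, 2026]. Related algebraic tools give polynomial gaps for codes and lattices in [Hair and Sahai, 2026].

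**Work on shift scheduling:** The logarithmic bound, which also appears in [Di Gaspero *et al.*, 2007], is the strongest published one for MSD that we know of. The proof of that bound excludes overnight shifts.

## 2 Theoretical results

We take the objective from Section 2 of [Di Gaspero *et al.*] and apply it to $h$ days.

**Input:** The requirements $b_{i,j}$ and the list of available shifts.

**Output:** A solution of minimum deviation that, subject to this, uses as few shifts as possible.

An $r$-approximation must return a solution of minimum deviation with at most $r$ times the optimal number of shifts. A solution with zero deviation is called *exact*, and so is an instance that has one.

Overnight shifts matter because they carry information from one day to the next. We use them to run programs of the following kind.

A *program* with $W$ *lanes* $1,\dots,W$ is a sequence of *instructions*. An instruction is a set of arcs $(a,b)$ between lanes, with at most two arcs leaving each lane. It may also *test* one Boolean variable. In that case it contains the *tested arc* $(1,1)$, and no other arc of the instruction enters or leaves lane 1. A *run* starts in lane 1, follows one arc of each instruction in turn, and ends in lane 1. The program *accepts* a set $X$ of variables if some run uses tested arcs only for variables in $X$.

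**Claim 1** *Fix $\eta>0$. Given a 3-CNF formula $\varphi$ of sufficiently large size $N$, one can construct in time $N^{O(\log N)}$ a program with $V$ variables, $N\le V\le N^{O(1)}$, and $O(\log V)$ lanes, such that:*

1. *If $\varphi$ is satisfiable, some accepted set has size at most $V^\eta$.*
2. *Otherwise, every accepted set has size at least $V^{1-\eta}$.*

The proof is in Appendix A. Running one instruction per day gives our first result.

**Theorem 2.1** *Fix $\epsilon>0$. Unless $NP\subseteq DTIME(N^{O(\log N)})$, MSD has no polynomial-time $n^{2-\epsilon}$-approximation, and hence no $m^{1-\epsilon}$-approximation. This holds even if all requirements are 0 or 1, all shifts last between 7 and 9 hours, and $h=n^{O(\log n)}$.*

The proof is in Appendix B. The exponents cannot be raised, since no solution uses more than $m\le n^2$ shifts. In the hard instances, the cycle can be cut at 06:00 on the first day without increasing the minimum deviation. One min-cost flow computation, which is how the GreedyMCMF heuristic of [Di Gaspero *et al.*] begins, therefore achieves ratio $m$ on them. No polynomial-time postprocessing can improve this guarantee by a factor $m^\epsilon$.

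That reduction relies on unavoidable deviations. Exact instances are much more rigid. Every time of day at which the requirement changes must be an endpoint of a used shift, so an optimum with $K$ shifts leaves at most $2K$ such times. To single out many different shifts from so few times, we use the duration of a chain of consecutive shifts as an address. The following network makes this possible.

**Claim 2** *Fix an integer $j\ge1$. For every sufficiently large integer $R$, with $\rho=R^j$, one can construct in time $R^{O(1)}$ a DAG with the following properties.*

1. *It has $O(\rho^{254}R^3)$ vertices, among them $O(\rho^{127})$ designated sources of in-degree 0 and sinks of out-degree 0.*
2. *Every path has at most $\Delta=O(\rho^{127}R^3)$ edges.*
3. *There are $\rho^{381}$ source–sink paths, called routes. Each route is the only path with its endpoints and its number of edges.*
4. *Each route has $\rho^3$ edges that lie on no other route.*

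Thus one route costs about $\rho^{127}$ edges, whereas all routes together cost at least $\rho^{384}$. The quotient, about $\rho^{257}$, exceeds the number of vertices.

**Theorem 2.2** *Fix $c<257/254$, for example $c=1.01$. Unless $NP\subseteq DTIME(N^{O(\log N)})$, MSD has no polynomial-time $n^c$-approximation on exact instances. This holds even if some requirement is 0, all requirements are $O(\log n)$, all shifts last between 7 and 9 hours, and $h=n^{O(\log n)}$.*

Claim 2 and Theorem 2.2 are proved in Appendix C. The theorem also covers the weighted sum of excess, shortage and number of shifts, when the weights are part of the input. Give excess and shortage weight $n^4$, and each shift weight 1. Then every $n^c$-approximate solution of an exact instance is exact.

## 3 Approximation algorithms for exact instances

The next theorem shows that Theorem 2.2 needs overnight shifts, and that its exponent cannot be raised above $5/3$.

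**Theorem 3.1** *Exact instances of MSD can be approximated in polynomial time*

1. *within $2n$, if no overnight shift is available;*
2. *within $O(n^{5/3})$, if some requirement is 0.*

Both algorithms first keep a set of shifts that can imitate every chain of shifts in an optimal solution. They then staff this set by a maximum flow. The proof is in Appendix D.

## 4 Conclusions

Under our complexity assumption, and with deviation taking priority, the best possible exponent of $n$ in a lower bound for MSD is 2. For exact instances with an empty timeslot, it lies between $257/254$ and $5/3$. We have not closed this gap. We also leave open whether superlinear bounds hold under $P\ne NP$, or for a bounded number of shift types.

## A The relation between 3-SAT and programs

We prove Claim 1.

**Proof.** We build a monotone formula with the required gap and then turn it into a program. By padding, assume that $N\ge2$ is a power of two, and that $\varphi$ has variables $w_0,\dots,w_{N-1}$ and at most $N$ clauses. Fix an integer $s>\max(2,2/\eta)$. Choose a prime $q$ with $N^s\le q\le2N^s$ and a generator $g$ of $\mathbb F_q^*$.

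There is one variable $\xi_y$ for each $y\in\mathbb F_q^s$, so $V=q^s$. We identify a set of variables with a subset of $\mathbb F_q^s$. For $f\in\mathbb F_q[T]$ of degree less than $N$, and $x\in\mathbb F_q$, put
$$c_x(f)=\bigl(f(x),f(gx),\dots,f(g^{s-1}x)\bigr).$$
Say that $X\subseteq\mathbb F_q^s$ *contains* $f$ if $c_x(f)\in X$ for all $x$. Let $d=\lfloor q/(sN)\rfloor$.

*A set $X$ with $|X|<d^s$ contains fewer than $V$ polynomials.* By counting coefficients, some nonzero $Q\in\mathbb F_q[Y_1,\dots,Y_s]$ with all individual degrees below $d$ vanishes on $X$. Suppose $X$ contains $f$. Then $Q(f(T),f(gT),\dots,f(g^{s-1}T))$ has degree below $q$ and vanishes on $\mathbb F_q$, so it is the zero polynomial.

The polynomial $T^{q-1}-g$ is irreducible over $\mathbb F_q$ (see [Guruswami and Rudra, 2008]). In the field it defines, $f(T)^q=f(T^q)=f(gT)$. Hence $f$ is a root of $Q(Y,Y^q,\dots,Y^{q^{s-1}})$. This polynomial is nonzero and has degree below $q^s$, because $d\le q$. Distinct $f$ are distinct field elements, because $N\le q-1$. The bound follows.

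*The formula.* Let $\mathbb K$ be the field with $q^{4s+2}$ elements, and embed $\mathbb F_q^s$ in it linearly. Let $e_i(f)$ be the coefficient of $T^i$ in $f$. Below, $\lambda$ ranges over the linear maps $c_x$ and $e_i$, and $z,\sigma,\tau$ range over $\mathbb K$.

We define a formula $G_z(J,\sigma,\lambda,\tau)$ for each dyadic interval $J\subseteq\{0,\dots,N-1\}$. If $J=\{i\}$, it is a constant, which is true if and only if some $f\in\{0,T^i\}$ has $f(z)=\sigma$ and $\lambda(f)=\tau$. If $J$ has halves $J_0,J_1$, put
$$C_z(J,\sigma,\lambda,\tau)=\bigvee_{\substack{\sigma_0+\sigma_1=\sigma\\ \tau_0+\tau_1=\tau}}G_z(J_0,\sigma_0,\lambda,\tau_0)\wedge G_z(J_1,\sigma_1,\lambda,\tau_1),$$
$$G_z(J,\sigma,\lambda,\tau)=C_z(J,\sigma,\lambda,\tau)\wedge\bigwedge_{x\in\mathbb F_q}\ \bigvee_{y\in\mathbb F_q^s}\bigl(C_z(J,\sigma,c_x,y)\wedge\xi_y\bigr).$$
Write a literal as a pair $(i,b)$, meaning $w_i=b$. With $I=\{0,\dots,N-1\}$, the formula is
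$$\Phi=\bigwedge_z\ \bigvee_\sigma\ \bigwedge_{\text{clauses }D}\ \bigvee_{(i,b)\in D}G_z(I,\sigma,e_i,b).$$
It has depth $O(\log N)$ and fan-in $N^{O(1)}$. So it can be written out in time $N^{O(\log N)}$.

*What the subformulas compute.* Fix the set $X$ of true variables. Put $\Lambda_{\{i\}}=\{0,T^i\}$. For larger $J$, let $\Lambda_J$ consist of those members of the sumset $\Lambda_{J_0}+\Lambda_{J_1}$ that $X$ contains. Call $z$ *good* if evaluation at $z$ is injective on each of these sumsets. We claim:

(a) For every $z$, every $\lambda$ and every $f\in\Lambda_J$, the formula $G_z(J,f(z),\lambda,\lambda(f))$ is true.

(b) If $z$ is good and $G_z(J,\sigma,\lambda,\tau)$ is true, then some $f\in\Lambda_J$ has $f(z)=\sigma$ and $\lambda(f)=\tau$.

Both hold for $|J|=1$, and we proceed by induction. For (a), linearity shows that $C_z(J,f(z),\lambda,\lambda(f))$ is true for every $\lambda$. The conjunct for $x$ is then satisfied by $y=c_x(f)\in X$.

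For (b), a true $C_z(J,\sigma,\lambda,\tau)$ gives an $f$ in the sumset with $f(z)=\sigma$ and $\lambda(f)=\tau$. In the same way, the conjunct for $x$ gives an $f_x$ in the sumset with $f_x(z)=\sigma$ and $c_x(f_x)\in X$. Since $z$ is good, $f_x=f$ for all $x$. Thus $f\in\Lambda_J$.

*The gap.* Suppose $w$ satisfies $\varphi$. Let $f_J=\sum_{i\in J}w_iT^i$, and let $X$ consist of all the $c_x(f_J)$. Then $|X|\le2Nq\le q^2\le V^\eta$, and $f_J\in\Lambda_J$ for all $J$. By (a), the choice $\sigma=f_I(z)$ satisfies $\Phi$.

Conversely, suppose that $X$ satisfies $\Phi$ and $|X|<d^s$. There are fewer than $N$ sumsets, each of size at most $V^2$. Two distinct polynomials agree at fewer than $N$ points. So fewer than $N^2V^4\le|\mathbb K|$ values of $z$ fail to be good. Take a good $z$, and a $\sigma$ that satisfies its disjunction. At most one $f\in\Lambda_I$ has $f(z)=\sigma$. By (b), its coefficients satisfy every clause.

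Hence, if $\varphi$ is unsatisfiable, every satisfying $X$ has
$$|X|\ge d^s\ge V/(2sN)^s=\Omega(V^{1-1/s}),$$
which is at least $V^{1-\eta}$ for large $N$.

*The program.* A variable becomes one instruction that consists of its tested arc. The constants true and false become the instructions $\{(1,1)\}$ and $\emptyset$. For an AND, concatenate the programs of its inputs.

An OR at depth $t\ge1$ in the formula uses the lanes $a=2t$ (waiting) and $b=2t+1$ (finished). Its program begins with $\{(1,a)\}$ and ends with $\{(b,1)\}$. In between we place, for each input:

- the instruction $\{(a,a),(a,1),(b,b)\}$;
- the program of that input, with $(a,a)$ and $(b,b)$ added to every instruction;
- the instruction $\{(a,a),(1,b),(b,b)\}$.

A run of this program consists of waiting, running the program of exactly one input, and then staying in lane $b$. By induction, the final program accepts exactly the sets that satisfy $\Phi$. It has $O(\log N)$ lanes, and its length is linear in the size of $\Phi$. □

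In both reductions we assume that the program accepts the set of all variables. This is easy to check, and if it fails then $\varphi$ is unsatisfiable.

## B A hardness result for MSD

We prove Theorem 2.1.

**Proof.** Apply Claim 1 with $\eta=\epsilon/5$. Let $W$ be the number of lanes and $h$ the number of instructions. Put $k=\lceil\sqrt V\rceil$, and name the variables by distinct pairs $(i,j)\in\{1,\dots,k\}^2$. Let $w=W^2+k$ and $n=72w$, so that an hour has $3w$ slots.

Each day has three one-hour *windows*, with the following vertices.

| Window | Vertices |
|---|---|
| 06:00–07:00 | the lanes, with lane 1 first |
| 14:00–15:00 | $x_{ab}$ for all lanes $a,b$, and $x_1,\dots,x_k$ |
| 22:00–23:00 | $y_{ab}$ for all lanes $a,b$, and $y_1,\dots,y_k$ |

From the start of its window onwards, each vertex receives three consecutive slots of its own. The first two form its *gate*, and the third is its *separator*.

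An edge to a vertex of the next window stands for the shift that starts at the end of the first vertex's gate and ends at the beginning of the second vertex's gate. Such a shift lasts between 7 and 9 hours. The available shifts are the edges of the paths
$$a\to x_{ab}\to y_{ab}\to b\qquad\text{and}\qquad 1\to x_i\to y_j\to1,$$
for all $a,b,i,j$. The last edge of each path is an overnight shift.

Each day corresponds to one instruction, and the following gates are *open* on that day:

- those of all lanes, except that only lane 1 is open on the first day;
- those of $x_{ab}$ and $y_{ab}$, for each untested arc $(a,b)$ of the instruction;
- those of $x_i$ and $y_j$, if the instruction tests the variable $(i,j)$.

The requirement is 0 in the second slot of every open gate, and 1 everywhere else.

No shift starts or ends in the middle of a gate, so both slots of a gate have the same number $p$ of workers. An open gate therefore contributes $|p-1|+p\ge1$ to the deviation, with equality exactly when $p\le1$. Call a solution *tight* if its deviation equals the number of open gates. Equivalently, it has at most one worker in each open gate and exactly one in every other slot.

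A run gives a tight solution. On each day, put one worker on each of the three shifts of the path that represents the arc taken. The only uncovered slots are the gates of the visited vertices, and these are open. If the run witnesses acceptance of $X$, at most $3W^2+3|X|$ shifts are used. Since a run exists, the solutions of minimum deviation are exactly the tight ones.

Conversely, take a tight solution. Its staffed shifts do not overlap. Consider one of them, ending at the gate of a vertex $v$. The separator of $v$ must be covered. The shift covering it cannot start before the gate, so it starts at the end of the gate. Thus it is an edge out of $v$. Moreover, the gate of $v$ is uncovered, and hence open.

Continuing in this way, we obtain a walk through open vertices that visits every window in turn. Follow it for $h$ days from the first morning. It starts and ends in lane 1, so it is a run. Whenever this run uses the tested arc of a variable $(i,j)$, the solution uses the shift $x_i\to y_j$. So the program accepts a set no larger than the number of used shifts. The walk also shows that no staffed shift spans 06:00 on the first day, as stated in Section 2.

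The optimum is therefore $O(V^\eta)$ if $\varphi$ is satisfiable, and at least $V^{1-\eta}$ otherwise. Since $n=\Theta(\sqrt V)$, for large $V$ we have
$$n^{2-\epsilon}\cdot O(V^\eta)=O(V^{1-3\eta/2})<V^{1-\eta}.$$
An $n^{2-\epsilon}$-approximation would thus decide 3-SAT in time $N^{O(\log N)}$. Finally, $h=N^{O(\log N)}=n^{O(\log n)}$. □

## C A hardness result for exact instances

We first prove Claim 2. Write $[t]=\{0,\dots,t-1\}$, and let $|\cdot|$ be the Euclidean norm. Constants may depend on $j$.

**Proof.** Put $r=\rho^{13}$ and $\ell=\rho^3$. Let $B=[\ell r]^{10}\times[\ell r^2]$, a box with $\ell^{11}r^{12}=\rho^{189}$ points.

*The core.* For $\omega\in B$ and $\alpha,\beta\in[r]^5$, let $P(\omega,\alpha,\beta)$ be the path with vertices
$$\Bigl(i,\ \ \omega-\ell\,(\alpha,0,|\alpha|^2)+i\,(\alpha,\beta,|\alpha|^2+|\beta|^2)\Bigr),\qquad i=0,\dots,\ell.$$
Its first vertex depends only on $(\omega,\alpha)$. Its last vertex is $(\ell,\ \omega+\ell(0,\beta,|\beta|^2))$, which depends only on $(\omega,\beta)$.

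The *core* is the union of these paths. Each of its $\ell+1$ layers lies in a box whose sides are constant multiples of those of $B$, so it has $O(\rho^{192})$ vertices. An edge determines $(\alpha,\beta)$ and then $\omega$, so the paths are edge-disjoint.

Each $P(\omega,\alpha,\beta)$ is the only path in the core between its endpoints. Indeed, let $c=(\alpha,\beta)$, and suppose that $\ell$ steps $(c_i,|c_i|^2)$ sum to $\ell(c,|c|^2)$. Then
$$\sum_i|c_i-c|^2=\sum_i|c_i|^2-2c\cdot\sum_ic_i+\ell|c|^2=0.$$

*Addresses.* Put $e=62j$ and $e'=127j+3$. The squared norm takes at most $(e+e')R^2$ values on $[R]^e\times[R]^{e'}$. For $R\ge e+e'$, some sphere about the origin therefore contains at least $\rho^{189}$ of these points. Assign distinct points $(y_\omega,z_\omega)$ of this sphere to the elements $\omega\in B$. Let $t_\omega$ be the integer whose digits in base $2R$ are $z_\omega$. Then $t_\omega<M$, where $M=(2R)^{e'}=O(\rho^{127}R^3)$.

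*The network.* Take one copy of the core for each $\gamma\in[R]^e$. For each $y\in\{-R,\dots,2R\}^e$ and $\alpha\in[r]^5$, create a source $u(y,\alpha)$ and a sink $v(y,\alpha)$. There are $O(\rho^{62+65})=O(\rho^{127})$ of these. Each source starts its own path of $M$ edges, and each sink ends its own path of $M$ edges. We call these paths *lines*. For all $\gamma,\omega,\alpha,\beta$, add:

- an edge from the vertex $t_\omega$ steps after $u(\gamma-y_\omega,\alpha)$ on its line to the first vertex of $P(\omega,\alpha,\beta)$ in copy $\gamma$;
- an edge from the last vertex of that path to the vertex $t_\omega$ steps before $v(\gamma+y_\omega,\beta)$ on its line.

The cores have $O(\rho^{62+192})$ vertices in total, and the lines have $O(\rho^{254}R^3)$. Every path has at most $\Delta=2M+\ell+2$ edges. This proves properties 1 and 2.

The route of $(\gamma,\omega,\alpha,\beta)$ leads from $u(\gamma-y_\omega,\alpha)$ to $v(\gamma+y_\omega,\beta)$ through the two edges above and the path $P(\omega,\alpha,\beta)$ in copy $\gamma$. It has $2t_\omega+\ell+2$ edges. There are $\rho^{62+189+130}=\rho^{381}$ routes. Their core edges are disjoint, which proves property 4.

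Now consider any path with the same endpoints and length as this route. It enters some copy $\gamma'$ by an edge added for $(\gamma',\omega',\alpha)$, takes $\ell$ steps there, and leaves by an edge added for $(\gamma',\omega'',\beta)$. Comparing endpoints and lengths gives
$$\gamma'-y_{\omega'}=\gamma-y_\omega,\qquad\gamma'+y_{\omega''}=\gamma+y_\omega,\qquad t_{\omega'}+t_{\omega''}=2t_\omega.$$
The first two equations give $y_{\omega'}+y_{\omega''}=2y_\omega$. The third involves no carries in base $2R$, so $z_{\omega'}+z_{\omega''}=2z_\omega$. A point of a sphere is not the midpoint of two distinct points of that sphere. Hence $\omega'=\omega''=\omega$, and so $\gamma'=\gamma$. Uniqueness inside the core now proves property 3. □

We next prove Theorem 2.2.

**Proof.** Take the program of Claim 1, with $W$ lanes and $V$ variables. Take the network of Claim 2 for the least $R$ with $\rho^{381}\ge V$, so that $V=\Theta(\rho^{381})$. The constants $\eta$ and $j$ are chosen at the end. Give each variable $i$ its own route, which leads from $u_i$ to $v_i$ and has $\delta_i$ edges, where $3\le\delta_i\le\Delta$.

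*Stretching the program.* Draw the program as a layered graph with nodes $(\tau,a)$, where $a$ is a lane. Each instruction gives the arcs from one layer to the next. Before and after each test, insert $\Delta$ instructions that keep every lane fixed.

Then stretch each test of a variable $i$ over $\delta_i-1$ steps. Its untested arcs are taken in the first step, and the lanes other than 1 stay fixed in the remaining steps. Its tested arc becomes a single *long arc* from $(\tau,1)$ to $(\tau+\delta_i-1,1)$. The nodes of lane 1 in between are isolated.

All other arcs are *short*. A long arc is the only arc leaving its tail and the only arc entering its head. If the last layer is $L$, then runs correspond to paths from $(0,1)$ to $(L,1)$.

*The shifts.* Add to the network a vertex $\mathrm{in}(a)$ for each lane $a$, and a vertex $\mathrm{out}(a,A)$ for each lane $a$ and each set $A$ of at most two lanes. Add the following *control edges*:

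- an edge from $\mathrm{out}(a,A)$ to $\mathrm{in}(a)$;
- for each $b\in A$, a path of two edges from $\mathrm{out}(a,A)$ to $\mathrm{in}(b)$ through a new vertex;
- an edge from every source to $\mathrm{in}(1)$;
- an edge from $\mathrm{out}(1,\{1\})$ to every sink.

There are $O(W^3+\rho^{127})$ control edges. Number the vertices of the resulting graph $0,\dots,w-1$, and put $n=24w=O(\rho^{254}R^3)$.

We again use one-hour windows beginning at 06:00, 14:00 and 22:00, numbered $0,1,2,\dots$ across the days. Let $h$ be the least number of days that contains windows $0,\dots,L+1$. Write $\langle x,\tau\rangle$ for the instant $x$ slots after the start of window $\tau$. An edge $(x,y)$ gives three available shifts, one for each window of the day, from $\langle x,\tau\rangle$ to $\langle y,\tau+1\rangle$. They last between 7 and 9 hours, and different edges give different shifts.

*The requirements.* Let $A$ be the set of lanes reached by the short arcs from the node $(\tau,a)$. Give this node the *supply point* $\langle\mathrm{out}(a,A),\tau\rangle$ and the *demand point* $\langle\mathrm{in}(a),\tau+1\rangle$, with three exceptions:

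- If the node is the tail of a long arc for variable $i$, its supply point is $\langle u_i,\tau\rangle$.
- If it is the head of such an arc, its demand point is $\langle v_i,\tau+1\rangle$.
- The node $(0,1)$ has no demand point, and $(L,1)$ has no supply point.

The requirement starts at 0, rises by one at each supply point, and falls by one at each demand point. It never exceeds $2W+1$. It is nonnegative, because a run exists and yields the exact solution described below.

A *chain* is a sequence of shifts, each starting at the instant when the previous one ends. The first slot has requirement 0, so no shift of an exact solution wraps around the cycle. An exact solution is therefore an integral flow, forward in time, from the supply points to the demand points. It decomposes into chains that match the supply points bijectively to the demand points. Conversely, any such family of chains is an exact solution.

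*The possible chains.* The chains from a supply point to a demand point are of exactly three kinds:

1. one control edge, from the supply point of a node to its own demand point;
2. two control edges, from the supply point of the tail of a short arc to the demand point of its head;
3. the route of variable $i$, from the supply point of the tail of a long arc for $i$ to the demand point of its head.

All of these exist by construction. To see that there are no others, first consider a chain from $\langle\mathrm{out}(a,A),\tau\rangle$. It can end only at $\langle\mathrm{in}(a),\tau+1\rangle$, at $\langle\mathrm{in}(b),\tau+2\rangle$ with $b\in A$, or, if $a=1$, at a sink in window $\tau+1$. A demand point of the first or last form belongs to the node $(\tau,a)$ itself.

Next consider a chain from $\langle u_i,\tau\rangle$. It ends at $\langle\mathrm{in}(1),\tau+1\rangle$, or at a sink in one of the windows $\tau+1,\dots,\tau+\Delta$. Because of the inserted instructions, the only demand point at a sink in these windows is $\langle v_i,\tau+\delta_i\rangle$. By property 3 of Claim 2, only the route of $i$ leads there.

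*The gap.* Given a run, match along its arcs, and match every other node to itself. This is an exact solution. If $\varphi$ is satisfiable, it needs only the control edges and $V^\eta$ routes, hence $O(\rho^{127}R^3V^\eta)$ shifts.

Conversely, take an exact solution and its matching. The node $(0,1)$ has no demand point, so its supply point is matched along an arc. The demand point of the head of that arc is now taken. So the head's supply point, if it has one, is also matched along an arc. The layers increase, and the process can stop only at $(L,1)$. We obtain a run, and the solution uses the whole route of each variable whose long arc lies on this run. If $\varphi$ is unsatisfiable, property 4 shows that it uses at least $\rho^3V^{1-\eta}$ shifts.

The quotient of the two bounds is $\Omega(\rho^{257-3/j-762\eta})$, while $n=O(\rho^{254+3/j})$. Since $c<257/254$, we can fix $j$ large and $\eta$ small so that the quotient exceeds $n^c$ for large $N$. An $n^c$-approximation would then decide 3-SAT in time $N^{O(\log N)}$. Finally, $n\ge\rho=N^{\Omega(1)}$, so $W=O(\log n)$ and $h=n^{O(\log n)}$. □

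## D The approximation algorithms

We prove Theorem 3.1.

**Proof.** Let $K$ be the optimal number of shifts. We may assume $K\ge1$. In both cases exact solutions are integral flows forward in time, as in Appendix C. So a maximum flow decides whether a given set of shifts supports an exact solution, and finds one if it does. An exact solution decomposes into chains, each leading from a rise of the requirement to a fall. Any chain can be replaced by another one with the same first and last instant.

*Part 1.* Here the days are independent. Regard the shifts as edges on the vertices $0,\dots,n$. Call a vertex a *terminal* if, on some day, the requirement changes there, taking it to be 0 outside that day. Every terminal is an endpoint of a shift of the optimum, so there are at most $2K$ terminals.

For each terminal, keep a directed tree from it to all vertices it can reach. This keeps at most $2Kn$ shifts, and every chain of the optimum can be replaced by a path in one of the trees.

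*Part 2.* Cut the cycle at a slot with requirement 0. Regard the shifts as edges on the times of day $0,\dots,n-1$. An edge has weight 1 if its start plus its length is at least $n$, and weight 0 otherwise. A chain is then a walk. Given its first instant, its last instant is determined by its last vertex and its weight. The terminals are the times of day at which the requirement ever changes, and again there are at most $2K$ of them.

Suppose we know $K$. For every ordered pair of terminals $u,v$, keep the following walks whenever they exist.

- For each $\delta\in\{0,\dots,K\}$, keep a walk from $u$ to $v$ of weight $\delta$ with at most $K$ edges.
- For each $p\in\{1,\dots,K\}$ and each residue $r$ modulo $p$, consider the walks from $u$ to $v$ that have at most $2K^2$ edges, have weight congruent to $r$, and meet a closed walk of weight $p$ with at most $K$ edges. Keep one of least weight, together with such a closed walk.

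These walks can be found by dynamic programming. They have $O(K^6)$ edges in total.

Consider a chain of the optimum from $u$ to $v$, of weight $\delta$. If it repeats no edge, it has at most $K$ edges, and a walk of the first kind replaces it.

Otherwise it contains a simple cycle, which has at most $K$ edges and some weight $p\in\{1,\dots,K\}$. Split the chain at a vertex of this cycle. Within either part, if an edge is entered twice with the same accumulated weight modulo $p$, delete the closed walk between the two entries. (This shortening is standard; see, for example, [Amarilli *et al.*, 2024].) Eventually each part has at most $Kp\le K^2$ edges. The result still meets the cycle, and its weight is at most $\delta$ and congruent to $\delta$ modulo $p$.

We have therefore kept a walk of weight $\delta'\le\delta$ with $\delta'\equiv\delta\pmod p$, together with a closed walk of weight $p$ that it meets. Inserting this closed walk $(\delta-\delta')/p$ times gives a replacement for the chain.

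So the kept shifts support an exact solution, which uses $O(\min(K^6,n^2))$ shifts. The ratio is $O(\min(K^5,n^2/K))=O(n^{5/3})$. As $K$ is not known, we try all values up to $m$ and return the best solution found. □
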